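# Reliable recovery for stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the failure probability of weak recovery can be in the two-community stochastic block model of large constant degree. At signal-to-noise ratio $\lambda>1$ the optimum is $e^{-Rn}$, where $R$ tends to $\lambda^2/4-\mathcal P(\lambda)$ as the degree grows. Here $\mathcal P$ is the Parisi free energy of the Sherrington–Kirkpatrick model.

We also give a robust polynomial-time algorithm whose exponent approaches $\lambda^2/4-\lambda+\frac12\log\lambda+\frac34$. This is optimal to leading order at the Kesten–Stigum threshold, but strictly below the optimum for every $\lambda>1$.

In the Gaussian limit of the model, the spiked Wishart conjecture implies that this exponent is exactly the best achievable in polynomial time. For sparse graphs, a hardness hypothesis for equitable block models gives the same conclusion up to an additive $\frac12\log\lambda+\frac54$. Thus a model with no computational gap in its threshold has one, conditionally, in its reliability.

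## 1 Introduction

In the stochastic block model with degree $d$ and signal-to-noise ratio $\lambda$, a hidden vector $x$ is uniform in $\{\pm1\}^n$. Each pair $ij$ independently becomes an edge of $G$ with probability $(1+\lambda x_ix_j/\sqrt d)\,d/n$. We encode $G$ by the symmetric matrix with zero diagonal and
$$Y_{ij}=\big(\mathbf 1[ij\in G]-d/n\big)/\sqrt d .$$
The Gaussian limit, which we denote by $d=\infty$, is $Y=\frac\lambda n xx^\top+W$. Here $W$ is a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it.

**Weak recovery.** Following Ding, d'Orsi, Nasser and Steurer [DdNS21], an estimator outputs a matrix $M=M(Y)$. It *$\kappa$-succeeds* if
$$x^\top Mx>\kappa n\|M\|_{\rm nuc}.$$
Up to the value of $\kappa$, this means producing a constant number of vectors, one of which has constant correlation with $x$. Weak recovery is possible exactly above the Kesten–Stigum threshold $\lambda=1$, and then it is possible in polynomial time [MNS15, Mas14, MNS18]. Efficient algorithms reach this threshold even after $\Omega(n)$ adversarial edge edits [DdNS21, MRW24], and they can robustly approach the optimal accuracy [HHMRS26].

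**Reliability.** A by-product of [DdNS21] is that a robust algorithm automatically fails with probability at most $e^{-n^\xi}$, for every $\xi<1/3$. This raises two questions. How unlikely can failure be made? Can efficient algorithms reach that limit?

Say that an estimator *has exponent $r$* if, for some $\kappa>0$ and all large $n$, it $\kappa$-succeeds with probability at least $1-e^{-rn}$. Let $R_{\rm stat}(d,\lambda)$ be the supremum of the exponents of all estimators. Let $R_{\rm poly}(d,\lambda)$ be the supremum over randomized polynomial-time estimators.

These numbers also measure robustness. Consider an adversary who may replace the law of $(x,Y)$ by any law of relative density at most $e^{rn}$. The strongest attack is to condition on failure. So $R_{\rm stat}$ and $R_{\rm poly}$ are the critical budgets $r$ for arbitrary and for efficient estimators.

### 1.1 Results

Fix $\lambda>1$, and define
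$$H_Y(x)=\tfrac\lambda2x^\top Yx,\qquad Z(Y)=2^{-n}\sum_{x\in\{\pm1\}^n}e^{H_Y(x)},$$
$$\mathcal P(\lambda)=\lim_n\tfrac1n\mathbb E\log Z(W),\qquad \mathcal S(\lambda)=\lambda-\tfrac12\log\lambda-\tfrac34 .$$
The limit $\mathcal P$ is given by the Parisi formula [Tal06a], recalled in Appendix A. The function $\mathcal S$ is the free energy of the corresponding spherical model [KTJ76].

**Theorem 1.1 (optimal exponent).**
$$\lim_{d\to\infty}R_{\rm stat}(d,\lambda)=R_{\rm stat}(\infty,\lambda)=\lambda^2/4-\mathcal P(\lambda).$$

**Theorem 1.2 (efficient algorithm).** For every $r<\lambda^2/4-\mathcal S(\lambda)$ there are $d_0,\rho>0$ and a polynomial-time algorithm with exponent $r$ for all $d\in[d_0,\infty]$. For finite $d$, with the same probability, it succeeds simultaneously on all graphs within $\rho\sqrt d\,n$ edge edits of $G$.

**Proposition 1.3.** For every $\lambda>1$ we have $\mathcal P(\lambda)<\mathcal S(\lambda)$ and $\mathcal P(\lambda)\le\lambda\sqrt{2/\pi}$. As $\lambda\downarrow1$, both $\lambda^2/4-\mathcal P(\lambda)$ and $\lambda^2/4-\mathcal S(\lambda)$ equal $(\lambda-1)^3/6+O((\lambda-1)^4)$.

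The hypotheses in the next theorem are stated in Section 6. Both concern ordinary success probability $1-o(1)$.

**Theorem 1.4 (hardness).**

(a) Under the spiked Wishart conjecture (Hypothesis 6.1), $R_{\rm poly}(\infty,\lambda)=\lambda^2/4-\mathcal S(\lambda)$. In particular, $R_{\rm poly}(\infty,\lambda)<R_{\rm stat}(\infty,\lambda)$ for every $\lambda>1$.

(b) Under hardness of the equitable block model (Hypothesis 6.2), along integer $d$,
$$\limsup_{d\to\infty}R_{\rm poly}(d,\lambda)\le\lambda^2/4-\lambda+\log\lambda+2 .$$
In particular, $R_{\rm poly}(d,\lambda)<R_{\rm stat}(d,\lambda)$ for $\lambda\ge27$ and all large integers $d$.

We know of no earlier work that identifies either optimal exponent. The "error exponents" of the block-model literature, such as those in [FC19], describe the typical fraction of misclassified vertices. Moitra and Wein [MW23] study efficient tests below the spectral threshold, where the error probabilities are constant.

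Three things remain open. We do not compute the exponents at a fixed degree. We do not close the additive gap in Theorem 1.4(b). For estimators required to output a single vector, only our impossibility results apply.

### 1.2 Organization

Section 2 explains the ideas and their origins, and Section 3 collects tools. Sections 4, 5 and 6 prove Theorems 1.1, 1.2 and 1.4, respectively. Appendix A proves Proposition 1.3.

## 2 Techniques

**Failure as a partition function.** The boosting argument of [DdNS21] uses only that a robust success event contains a Hamming neighborhood of a likely event. It does not identify which rare inputs cause failure. We change measure to the model without communities. The failure probability becomes $e^{-\lambda^2n/4}$ times the expected part of $Z(Y)$ carried by the labelings that the estimator misses.

**Why a spin glass appears.** With probability about $e^{-(\lambda^2/4-\mathcal P)n}$, the block model produces a typical Erdős–Rényi graph. The posterior is then a spin glass. Chatterjee [Cha14] observed that chaos in disorder gives such a measure many nearly orthogonal valleys, and no short list can cover them all. We use Chen's exponential form of chaos [Che17], which lets the list size be arbitrary while the degree stays fixed.

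*Could failure have a cheaper cause?* Defeating the best list of size $K$ requires $K$ nearly orthogonal valleys, all of them unusually heavy. The free energy of nearly orthogonal replicas has a Lipschitz constant that shrinks with $K$, an observation of Subag [Sub24]. So such inputs are too rare.

Comparisons between sparse and Gaussian models are familiar from [DMS17, MS16]. Here we need a comparison of exponential moments.

**The push-out effect at exponential scale.** In the Gaussian model, a spectral method fails when the planted outlier is absorbed into the bulk. The cost of this event follows from known large deviation principles [Maï07, BG20] and equals $\lambda^2/4-\mathcal S(\lambda)$.

At bounded degree, the top eigenvectors are localized. We therefore impose a bound on the diagonal, as in [DdNS21], together with a Frobenius penalty, as in [HS17]. At exponential scale, an eigenvector can place its mass exactly where the diagonal bound binds. We solve the program at several scales and show that one of them is harmless.

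**Quiet planting.** An algorithm with exponent $r$ must work on every planted distribution of relative density well below $e^{rn}$. Bandeira, Kunisky and Wein [BKW20] hide a Boolean vector at the spectral edge of a GOE matrix. Their construction has too large a density for a sharp bound. We spread the vector across the spectrum in the proportions of the spherical Gibbs measure, which brings the cost down to exactly $\lambda^2/4-\mathcal S(\lambda)$.

## 3 Preliminaries

We write $\mathbb P$ for the planted model and $\mathbb Q$ for the model with zero signal. Expectations in Sections 3–5 are under $\mathbb Q$. The symbol $o_d(1)$ denotes a quantity that vanishes when first $n\to\infty$ and then $d\to\infty$, with all other parameters fixed. For $d=\infty$ it means $o(1)$.

We write $\operatorname{Ent}$ for binary entropy and $\|Y\|_{\infty\to1}=\max_{u,v\in\{\pm1\}^n}u^\top Yv$. The matrix $(A-t)_+$ is the positive part of $A-tI$. The matrix $A_S$ agrees with $A$ on $S\times S$ and vanishes elsewhere. Finally, $Z(Y;\mathcal F)$ is the sum defining $Z(Y)$ restricted to $x\in\mathcal F$.

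The semicircle law $\mathrm{sc}$ satisfies $\int(2-t)^{-1}d\mathrm{sc}=1$ and $\int\log(2-t)\,d\mathrm{sc}=\frac12$. If $f$ is $L$-Lipschitz in Frobenius norm, Gaussian concentration gives
$$\log\mathbb Ee^{f(W)}\le\mathbb Ef(W)+L^2/n,\qquad \Pr[f(W)>\operatorname{med}f+s]\le e^{-ns^2/(4L^2)}.\tag{3.1}$$

**Lemma 3.1 (change of measure).** There is an event $\mathcal T$, depending only on $Y$, with $\mathbb Q(\mathcal T)\to1$ and $\mathbb P(\mathcal T^c)\le e^{-c\sqrt d\,n}$ for large $d$, such that for every set $\mathcal F=\mathcal F(Y)\subseteq\{\pm1\}^n$,
$$\mathbb P(x\in\mathcal F,\ \mathcal T)=e^{-\lambda^2n/4+o_d(1)n}\,\mathbb E[Z(Y;\mathcal F)\mathbf 1_{\mathcal T}].$$

*Proof.* For $d=\infty$, the log-likelihood ratio given $x$ is exactly $H_Y(x)-\lambda^2n/4$, and $\mathcal T$ is the whole space.

For finite $d$, let $\mathcal T$ be the event that the number $m$ of edges satisfies $|m-dn/2|\le d^{3/4}n$. Chernoff's bound gives both probability estimates. Put $\theta=\lambda/\sqrt d$. An edge $ij$ contributes $\theta x_ix_j-\theta^2/2+O(\theta^3)$ to the log-likelihood ratio. A non-edge contributes $-\theta x_ix_jd/n+O(d^2/n^2)$. On $\mathcal T$, the total is
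$$H_Y(x)-\theta^2m/2+O(\theta^3m+d^2)=H_Y(x)-\lambda^2n/4+o_d(1)n.\qquad\square$$

An *$\eta$-resampling* of $Y\sim\mathbb Q$ redraws each entry $Y_{ij}=Y_{ji}$ from its law under $\mathbb Q$, independently with probability $\eta$. Call a function of one or two symmetric matrices *tame* if its derivatives of orders one to three, in the variables at any single position $ij$, are bounded independently of $n$ and $d$. The logarithm of a sum of exponentials of affine functions with bounded slopes is tame, because these derivatives are cumulants of bounded variables.

**Lemma 3.2 (universality).** Let $f$ be tame.

1. $\log\mathbb Ee^{f(Y)}=\log\mathbb Ee^{f(W)}+o_d(1)n$.
2. Let $Y^1,Y^2$ be conditionally independent $\eta$-resamplings of $Y$. Let $W^1,W^2$ be jointly Gaussian GOE matrices with entrywise correlation $(1-\eta)^2$. With probability $1-o(1)$,
$$f(Y^1,Y^2)=\mathbb Ef(W^1,W^2)+o_d(1)n.$$

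*Proof.* Exchange the entries one position at a time. With all other positions fixed,
$$e^{f(y)}=e^{f(0)}\big(1+a_1y+a_2y^2+O(|y|^3e^{C|y|})\big),$$
where $a_1,a_2,C$ are bounded. Off the diagonal, both entries are centered and have variance $1/n+o(1/n)$. The expected remainder is $O(1/(n\sqrt d))+o(1/n)$. So an off-diagonal exchange multiplies $\mathbb Ee^f$ by $1+o_d(1)/n$. A diagonal exchange multiplies it by $1+O(1/n)$. This proves part 1.

For part 2, the same Taylor expansion applied to $f$ compares the two expectations. The Efron–Stein inequality bounds the variance of $f(Y^1,Y^2)$ by $O(n)$. $\square$

**Lemma 3.3 (uniform bounds).**

1. For every $s>0$ there is $C_s$, independent of $d\ge1$, with $\mathbb Ee^{s\|Y\|_{\infty\to1}}\le e^{C_sn}$.
2. Let $Y^1$ be an $\eta$-resampling of $Y$. With probability $1-o(1)$, all $x,x'$ at Hamming distance at most $hn$ satisfy
$$|H_{Y^1}(x)-H_Y(x')|\le\big(C\lambda\sqrt{\eta+h}+o_d(1)\big)n.$$

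*Proof.* The entries are centered, have variance at most $2/n$, and are either Gaussian or bounded by $1/\sqrt d$. Hence $\mathbb Ee^{su^\top Yv}\le e^{O_s(n)}$, and summing over $u,v$ gives part 1. In part 2, the difference is a sum of independent centered terms of total variance $O(\lambda^2(\eta+h)n)$. Apply Bernstein's inequality and a union bound over at most $4^n$ pairs. $\square$

Let $\pi_Y$ be the Gibbs measure on $\{\pm1\}^n$, proportional to $e^{H_Y}$. We use the following published result for the Sherrington–Kirkpatrick model without external field.

**Theorem 3.4 (chaos in disorder [Che17]).** Let $W^1,W^2$ be jointly Gaussian GOE matrices with a fixed entrywise correlation in $(0,1)$. For every $\zeta>0$ there is $c>0$ such that, for large $n$,
$$\mathbb E\,(\pi_{W^1}\otimes\pi_{W^2})\{|\langle x^1,x^2\rangle|>\zeta n\}\le e^{-cn}.$$

## 4 The optimal exponent

This section proves Theorem 1.1. Both halves cover finite $d$ and $d=\infty$.

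### 4.1 An optimal estimator

Fix an integer $K\ge2$. Call two labelings *far* if their inner product has absolute value at most $n/\sqrt K$. Given $Y$, choose $z^1,\dots,z^K\in\{\pm1\}^n$ to minimize $Z(Y;\mathcal F)$, where $\mathcal F$ is the set of labelings far from every $z^a$. Call the minimum $Z_{\min}$.

Output $M=\sum_az^az^{a\top}$. Since $\|M\|_{\rm nuc}=Kn$, this estimator $K^{-2}$-succeeds whenever $x\notin\mathcal F$.

Define
$$f(Y)=\frac1K\log\Big(2^{-nK}\sum_{x^1,\dots,x^K\text{ pairwise far}}e^{\sum_aH_Y(x^a)}\Big).$$
Sum over $x^K$, then over $x^{K-1}$, and so on. Each normalized sum ranges over the labelings far from fewer than $K$ given ones, so it is at least $Z_{\min}$. Hence $Z_{\min}\le e^{f(Y)}$. Dropping the constraint shows that $f\le\log Z$.

The function $f$ is tame. Its Lipschitz constant is at most
$$\frac\lambda{2K}\max_{\text{pairwise far}}\Big\|\sum_ax^ax^{a\top}\Big\|_F\le\frac{\lambda n}{\sqrt{2K}}.$$
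Lemma 3.2 and (3.1) therefore give
$$\mathbb EZ_{\min}\le\exp\Big(n\Big(\mathcal P(\lambda)+\frac{\lambda^2}{2K}+o_d(1)\Big)\Big).$$
By Lemma 3.1, $R_{\rm stat}\ge\lambda^2/4-\mathcal P(\lambda)-\lambda^2/(2K)-o_d(1)$. Since $K$ is arbitrary, this proves the lower bound on $R_{\rm stat}$.

### 4.2 No estimator does better

Fix $\eta,\zeta\in(0,1/16)$. Draw $Y\sim\mathbb Q$ and conditionally independent $\eta$-resamplings $Y^1,Y^2,\dots$ Then draw $x^a\sim\pi_{Y^a}$ independently.

**Lemma 4.1.** There is $d_0=d_0(\lambda,\eta,\zeta)$ such that, for $d\ge d_0$ and every function $w=w(Y)\in[-1,1]^n$,
$$\Pr[\langle x^1,w\rangle>2\sqrt\zeta\,n]\to0.$$

*Proof.* The logarithm of the Gibbs probability in Theorem 3.4 is a tame function of the two matrices. By Jensen's inequality, its Gaussian expectation is at most $-cn$. For large $d$, Lemma 3.2(2) then gives $\Pr[|\langle x^1,x^2\rangle|>\zeta n]\to0$.

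Let $L=\lceil1/\zeta\rceil$ and $\bar x=\frac1L\sum_{a\le L}x^a$. With probability $1-o(1)$ we have $\|\bar x\|^2\le2\zeta n$.

Let $p$ be the probability in the statement. The $x^a$ are i.i.d. given $Y$, so by Jensen's inequality all $L$ of them satisfy $\langle x^a,w\rangle>2\sqrt\zeta\,n$ with probability at least $p^L$. That event forces $\|\bar x\|^2>4\zeta n$. Thus $p\to0$. $\square$

Now fix $d\ge d_0$, any $\kappa>0$, and any estimator. Note that $d_0$ does not depend on $\kappa$. We may assume that the estimator is deterministic, and that $M$ is symmetric with $\|M\|_{\rm nuc}=1$. Let $\mathcal F(Y)$ be the set of labelings on which it fails.

**Lemma 4.2.** With probability $1-o(1)$, the vector $x^1$ is within Hamming distance $2\sqrt\zeta\,n$ of $\mathcal F(Y)$.

*Proof.* Let $V$ be the span of the eigenvectors of $M$ with eigenvalue above $\kappa/2$, and let $\Pi$ be the projection onto $V$. Then $\dim V\le2/\kappa$, and every labeling $x'$ with $\|\Pi x'\|^2\le\kappa n/2$ lies in $\mathcal F$.

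Let $B$ be the ball of radius $2\sqrt{n/\kappa}$ in $V$. Write $\operatorname{clip}(v)$ for the nearest point to $v$ in $[-1,1]^n$. The ball $B$ has a $\sqrt{\zeta n}$-net whose size is bounded independently of $n$. Applying Lemma 4.1 to the clipped net points shows that, with probability $1-o(1)$,
$$\max_{v\in B}\langle x^1,\operatorname{clip}(v)\rangle\le3\sqrt\zeta\,n.$$
We have $|x^1_i-v_i|\ge1-x^1_i\operatorname{clip}(v)_i$ for every $i$. So the minimax theorem gives
$$\min_{y\in[-1,1]^n}\Big[n-\langle x^1,y\rangle+2\sqrt{n/\kappa}\,\|\Pi y\|\Big]=\max_{v\in B}\big[n-\|x^1-v\|_1\big]\le3\sqrt\zeta\,n.$$
A minimizer $y$ satisfies $n-\langle x^1,y\rangle\le3\sqrt\zeta\,n$ and $\|\Pi y\|\le\sqrt{\kappa n}/2$.

Round $y$ to independent signs $x'_i$ with means $y_i$. The expected Hamming distance from $x'$ to $x^1$ is at most $\frac32\sqrt\zeta\,n$, and $\mathbb E\|\Pi(x'-y)\|^2\le\dim V$. By Markov's inequality, some outcome has distance at most $2\sqrt\zeta\,n$ and $\|\Pi(x'-y)\|^2\le5\dim V$. For large $n$, that outcome lies in $\mathcal F$. $\square$

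Put $h=2\sqrt\zeta$. With probability $1-o(1)$, the following events all hold:

- The $hn$-neighborhood of $\mathcal F$ has $\pi_{Y^1}$-measure at least $1/2$ (Lemma 4.2).
- $Z(Y^1)\ge e^{n(\mathcal P(\lambda)-o_d(1))}$ (Lemma 3.2).
- The bound of Lemma 3.3(2) and the event $\mathcal T$ hold.

Each point of $\mathcal F$ has at most $e^{n\operatorname{Ent}(h)}$ labelings within distance $hn$. On the events above, therefore,
$$Z(Y;\mathcal F)\ge\exp\Big(n\big(\mathcal P(\lambda)-\operatorname{Ent}(h)-C\lambda\sqrt{\eta+h}-o_d(1)\big)\Big).$$
Lemma 3.1 now gives
$$R_{\rm stat}\le\lambda^2/4-\mathcal P(\lambda)+\operatorname{Ent}(h)+C\lambda\sqrt{\eta+h}+o_d(1).$$
The error terms do not depend on $\kappa$. Letting $d\to\infty$ and then $\eta,\zeta\to0$ completes the proof of Theorem 1.1. $\square$

## 5 Reliable recovery in polynomial time

Fix $\gamma\in(0,1/2)$, and set
$$f_Y(X)=\langle Y-(2+\gamma)I,X\rangle-\tfrac12\|X\|_F^2,\qquad\mathcal K_\tau=\{X\succeq0:\ X_{ii}\le\tau/n\text{ for all }i\}.$$
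Let $X_\tau(Y)$ be the maximizer of $f_Y$ over $\mathcal K_\tau$, and let $F_\tau(Y)$ be the maximum. By strong concavity, a point that is $\iota$-optimal for $f_Y$ over a closed convex set lies within Frobenius distance $\sqrt{2\iota}$ of the maximizer.

> **Algorithm 5.1.** The constants $\tau_1<\dots<\tau_J$ depend only on $\lambda$ and $\gamma$, and are chosen in Section 5.1. On input $Y$, solve the $J$ convex programs and return $M=\sum_{j\le J}X_{\tau_j}(Y)$.

Throughout this section, $x\in\{\pm1\}^n$ is fixed.

### 5.1 The Gaussian model

**Lemma 5.2.** Uniformly over sets $S$ of size $m\ge(1-\gamma)n$,
$$\mathbb E\Big[e^{H_W(x)}\,\mathbf 1\{x^\top(W_S-2-\gamma)_+x\le\gamma n\}\Big]\le e^{n(\mathcal S(\lambda)+O_\lambda(\gamma)+o(1))}.$$

*Proof.* The entries outside $S\times S$ are independent of $W_S$ and contribute a factor of at most $e^{\lambda^2\gamma n/2}$.

Work in $\mathbb R^S$, and let $u$ be the restriction of $x$. Put
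$$B=(2+2\gamma)I-W_S+(W_S-2-\gamma)_+\succeq\gamma I.$$
On the event in question,
$$\tfrac\lambda2u^\top W_Su\le\lambda(1+\gamma)m+\tfrac\lambda2\gamma n-\tfrac\lambda2u^\top Bu.$$
By rotational invariance, we may take $u$ uniform on the sphere of radius $\sqrt m$. Computing the Gaussian integral in polar coordinates gives $\mathbb E_u(u^\top Bu/m)^{-m/2}=(\det B)^{-1/2}$. Together with $e^{-s}\le1/(es)$, this yields
$$\mathbb E_ue^{-\frac\lambda2u^\top Bu}\le(e\lambda)^{-m/2}(\det B)^{-1/2}.$$

The function $\log\det B$ is $(\sqrt n/\gamma)$-Lipschitz in $W$. By Wigner's theorem and concavity of the logarithm, its expectation is
$$m\int\log\big(2+2\gamma-t\sqrt{m/n}\big)\,d\mathrm{sc}(t)+o(n)\ge m/2-o(n).$$
So (3.1) gives $\mathbb E(\det B)^{-1/2}\le e^{-m/4+o(n)}$. The exponents add up to $m\mathcal S(\lambda)+O_\lambda(\gamma)n+o(n)$, and $\mathcal S(\lambda)>0$. $\square$

The next lemma says that, at one of the scales, the diagonal constraint acts like the deletion of a few rows and columns.

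**Lemma 5.3.** For all $\gamma$ and $C_0$ there are $\tau_1<\dots<\tau_J$ with the following property. If $\|W\|\le C_0$ and $\operatorname{Tr}(W-2-\gamma)_+\le C_0$, then for some $j$ and some $S$ with $|S|\ge(1-\gamma)n$,
$$\|X_{\tau_j}(W)-(W_S-2-\gamma)_+\|_F\le\gamma/2.$$

*Proof.* Choose $\iota>0$ with $\iota+2\sqrt\iota\le\gamma/2$. Take $J>1+C_0^2/(2\iota)$ and $\tau_j=A^j$ for a large constant $A$.

The value $F_\tau(W)$ is nondecreasing in $\tau$ and lies in $[0,C_0^2/2]$. So some $j<J$ has $F_{\tau_{j+1}}-F_{\tau_j}\le\iota$.

By Lagrange duality, $X_\tau=(W-D-2-\gamma)_+$ for a diagonal matrix $D\succeq0$ supported where $(X_\tau)_{ii}=\tau/n$. In particular, $\operatorname{Tr}X_\tau\le C_0$ for every $\tau$. Take $\tau=\tau_{j+1}$ and $S=\{i:D_{ii}=0\}$. Then $|S^c|\le C_0n/\tau_{j+1}\le\gamma n$.

Every $X\succeq0$ supported on $S\times S$ satisfies
$$f_W(X)=f_{W-D}(X)\le f_{W-D}(X_{\tau_{j+1}})\le F_{\tau_{j+1}}.\tag{5.1}$$

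Let $X'=X_{\tau_j}$. Its diagonal has total mass at most $C_0/A$ outside $S$. Cauchy–Schwarz gives $\|X'-X'_S\|_{\rm nuc}\le2C_0/\sqrt A$, which is at most $\iota/(C_0+3)$ for large $A$. Since $\|X'_S\|_F\le\|X'\|_F$, it follows that
$$f_W(X'_S)\ge F_{\tau_j}-\iota\ge F_{\tau_{j+1}}-2\iota.$$
By (5.1), $X'_S$ is $2\iota$-optimal among positive semidefinite matrices supported on $S\times S$. The maximizer over that set is $(W_S-2-\gamma)_+$, so it is within $2\sqrt\iota$ of $X'_S$. $\square$

We now fix the scales. For large $n$, the function $\|(W-2-\gamma/2)_+\|_F$ is $1$-Lipschitz with median zero. Moreover,
$$\operatorname{Tr}(W-2-\gamma)_+\le\|(W-2-\gamma/2)_+\|_F^2/(2\gamma).$$
By (3.1), applied also to $\|W\|$, we can choose $C_0$ so that the assumptions of Lemma 5.3 fail with probability at most $e^{-\lambda^2n}$. Algorithm 5.1 uses the scales given by this $C_0$.

Since $\mathbb Ee^{2H_W(x)}=e^{\lambda^2n}$, the exceptional event contributes at most $1$ to $\mathbb Ee^{H_W(x)}$, by Cauchy–Schwarz. Lemmas 5.2 and 5.3 and a union bound over $S$ give
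$$\mathbb E\Big[e^{H_W(x)}\,\mathbf 1\{x^\top X_{\tau_j}(W)x\le\gamma n/2\text{ for all }j\}\Big]\le e^{n(\mathcal S(\lambda)+O_\lambda(\gamma)+\operatorname{Ent}(\gamma)+o(1))}.\tag{5.2}$$

### 5.2 Applying the Gaussian bound to sparse graphs

Lemma 3.2 compares values of smooth functions. We therefore express success through optimal values. Define
$$\Delta(Y)=\sum_{j\le J}\big[F_{\tau_j}(Y)-F_{\tau_j}(Y-xx^\top/n)\big],$$
a sum of nonnegative terms.

**Lemma 5.4.** We have $x^\top Mx\ge n\Delta(Y)$. Conversely, if $\Delta(Y)\le\iota$, then $x^\top X_{\tau_j}(Y)x\le(\iota+\sqrt{2\iota})n$ for all $j$.

*Proof.* For the first claim, substitute $X_{\tau_j}(Y)$ into the program for $Y-xx^\top/n$.

For the second, let $X^-$ be the maximizer of that program. Then $f_Y(X^-)-x^\top X^-x/n\ge F_{\tau_j}(Y)-\iota$. Hence $x^\top X^-x\le\iota n$, and $X^-$ is $\iota$-optimal for $f_Y$. Strong concavity finishes the proof. $\square$

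**Lemma 5.5.** For all $\tau,\iota>0$ there is a set $\mathcal N\subseteq\mathcal K_\tau$ of size $e^{O_{\tau,\iota}(n)}$ such that, for every $Y$,
$$\max_{X\in\mathcal N}f_Y(X)\ge F_\tau(Y)-\iota\,(1+\|Y\|_{\infty\to1}/n).$$

*Proof.* Fix a $k^{-1/2}$-net of the ball of radius $\sqrt\tau$ in $\mathbb R^k$. Let $\mathcal N$ consist of the matrices $(\langle w_i,w_j\rangle/n)_{ij}$ with every $w_i$ in this net.

Write $nX_\tau(Y)_{ij}=\langle v_i,v_j\rangle$. Let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries, and let $w_i$ be the net point nearest to $\Gamma v_i$. Then
$$\mathbb E\|w_i-\Gamma v_i\|^2=O_\tau(1/k),\qquad\mathbb E|\langle w_i,w_j\rangle-\langle v_i,v_j\rangle|=O_\tau(k^{-1/2}).$$
So the trace and Frobenius terms of $f_Y$ change by $O_\tau(k^{-1/2})$ in expectation. The remaining term changes in expectation by
$$\frac1n\sum_{i,j}Y_{ij}\big(\mathbb E\langle w_i-\Gamma v_i,w_j\rangle+\mathbb E\langle\Gamma v_i,w_j-\Gamma v_j\rangle\big).$$
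Grothendieck's inequality, applied in the Hilbert space of random vectors, bounds this by $O_\tau(k^{-1/2})\|Y\|_{\infty\to1}/n$. Take $k$ large. $\square$

*Proof of Theorem 1.2.* Choose $\iota>0$ with $\iota+\sqrt{2\iota}\le\gamma/2$, and put $a=\lambda^2/\iota$.

By Lemma 3.3(1), there is $C_1$, independent of $d$, such that the event $\mathcal E=\{\|Y\|_{\infty\to1}\le C_1n\}$ satisfies $\mathbb E[e^{H_Y(x)}\mathbf 1_{\mathcal E^c}]\le1$. The same holds with $W$ in place of $Y$.

Define $\tilde\Delta$ by replacing each $F_\tau(Y)$ in $\Delta$ with $\frac1{bn}\log\sum_{X\in\mathcal N}e^{bnf_Y(X)}$. Then $\tilde\Delta\ge0$ and $n\tilde\Delta$ is tame. By Lemma 5.5, fine enough nets and a large enough constant $b$ ensure $|\tilde\Delta-\Delta|\le\gamma/a$ on $\mathcal E$.

Let $g(Y)=H_Y(x)-an\tilde\Delta(Y)$. By Lemma 3.2(1),
$$\mathbb E\big[e^{H_Y(x)}\mathbf 1\{\Delta(Y)\le\gamma/a\}\big]\le1+e^{2\gamma n}\,\mathbb Ee^{g(Y)}\le1+e^{(2\gamma+o_d(1))n}\,\mathbb Ee^{g(W)}.$$

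Split the last expectation into three parts, using $g\le H$:

- The event $\mathcal E^c$ contributes at most $1$.
- The event $\mathcal E\cap\{\Delta>\iota\}$ contributes at most $e^{(\lambda^2/4-a\iota+\gamma)n}\le1$.
- The event $\{\Delta\le\iota\}$ is covered by Lemma 5.4 and (5.2).

Average over $x$ and apply Lemma 3.1. For large $d$ this gives
$$\mathbb P[\Delta(Y)\le\gamma/a]\le\exp\Big(-n\big(\lambda^2/4-\mathcal S(\lambda)-O_\lambda(\gamma)-\operatorname{Ent}(\gamma)-o_d(1)\big)\Big).$$
The right side is at most $e^{-rn}$ once $\gamma$ is small and $d$ is large.

Finally, let $T=\sum_j\tau_j$, so that $\|M\|_{\rm nuc}\le T$ on every input. One edge edit changes $F_\tau$ by at most $2\tau/(n\sqrt d)$. Thus $\rho\sqrt d\,n$ edits change $\Delta$ by at most $4\rho T$. Take $\rho=\gamma/(8aT)$.

If $\Delta(Y)>\gamma/a$, Lemma 5.4 gives $x^\top Mx>\gamma n/(2a)$ on every edited input. So the algorithm $\kappa$-succeeds with $\kappa=\gamma/(3aT)$. The remaining slack allows the convex programs to be solved to accuracy $1/n$. $\square$

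## 6 Limits of efficient algorithms

### 6.1 The Gaussian model

The following conjecture is from [BKW20], where it is supported by a low-degree lower bound.

**Hypothesis 6.1 (spiked Wishart).** Fix $\beta>-1$ and $\alpha>0$ with $\alpha\beta^2<1$, and let $x$ be uniform in $\{\pm1\}^n$. No polynomial-time test distinguishes, with error $o(1)$, between $\lceil\alpha n\rceil$ samples from $N(0,I)$ and as many samples from $N(0,I+\beta xx^\top/n)$.

*Proof of Theorem 1.4(a).* Theorem 1.2 gives one inequality. For the other, suppose that a polynomial-time estimator has exponent $r>\lambda^2/4-\mathcal S(\lambda)$, with constant $\kappa$. We refute the hypothesis for $\alpha=1$ and some $\beta$ close to $-1$.

*Step 1: spectral profiles on which the estimator works.* Split $\mathbb R^n$ into $J$ coordinate blocks of equal size. We may assume that $J$ divides $n$, since discarding fewer than $J$ coordinates of the samples changes $\beta$ by $o(1)$.

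Under $\mathbb Q$, write $Y=O^\top\Lambda O$, where $O$ is Haar orthogonal and $\Lambda$ lists the eigenvalues in decreasing order. Let $x$ be independent and uniform. Define $t_j$ by $\mathrm{sc}([t_j,2])=j/J$. With probability $1-o(1)$, for every $j$, the eigenvalues in block $j$ are at least $t_j-o(1)$. Call such $\Lambda$ *typical*.

Let $\omega_j$ be the squared norm of the $j$-th block of $Ox/\sqrt n$. The vector $\omega$ is independent of $(x,\Lambda)$ and is Dirichlet with all parameters $n/(2J)$. Let $\varphi(\omega)$ be the conditional probability, given $\omega$, that $\Lambda$ is typical and the estimator fails.

For typical $\Lambda$ we have $x^\top Yx\ge n\sum_j\omega_jt_j-o(n)$. Multiplying the likelihood ratio by the Dirichlet density gives, for any compact subset $\Omega$ of the open simplex,
$$e^{-rn}\ge\int_\Omega\varphi(\omega)\,e^{-n(I(\omega)+o(1))}\,d\omega,\qquad I(\omega)=\frac{\lambda^2}4-\frac\lambda2\sum_j\omega_jt_j-\frac1{2J}\sum_j\log(J\omega_j).$$

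Give block $j$ the weight $1/(J\lambda(2-t_j))$. These weights sum to at most $\lambda^{-1}\int(2-t)^{-1}d\mathrm{sc}<1$. Add the remaining weight to block 1, and call the result $\omega^*$. Then
$$I(\omega^*)\le\frac{\lambda^2}4-\lambda+\frac12+\frac\lambda2(2-t_1)+\frac12\log\lambda+\frac1{2J}\sum_j\log(2-t_j).$$
As $J\to\infty$, the right side tends to $\lambda^2/4-\mathcal S(\lambda)<r$. So we can fix $J$ and a neighborhood $\Omega$ of $\omega^*$ such that
$$\int_\Omega\varphi(\omega)\,d\omega\to0.\tag{6.1}$$

*Step 2: the reduction.* Choose $R^*\in O(J)$ with first column $(\sqrt{\omega^*_j})_j$, and a small neighborhood $\mathcal R$ of $R^*$. Given $n$ samples, let $U$ be the orthogonal complement of the first $n-n/J$. Draw the following independently:

- a uniform orthogonal matrix $O_0$ among those mapping $U$ onto the first block;
- a Haar matrix $R\in O(J)$, conditioned on $\mathcal R$;
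- Haar matrices $O_1,\dots,O_J\in O(n/J)$;
- a GOE spectrum $\Lambda$.

Set $O=\operatorname{diag}(O_1,\dots,O_J)(R\otimes I)O_0$, and run the estimator on $O^\top\Lambda O$.

*Step 3: the estimator succeeds on spiked samples.* Given $x$, the law of $O$ is invariant under right multiplication by the stabilizer of $x$. It is also invariant under left multiplication by block-diagonal orthogonal matrices. The orbits of this joint action are exactly the level sets of $\omega$, and the law of $\omega$ does not depend on $x$. Given $\omega$, the triple $(x,\Lambda,O)$ therefore has the same law as in Step 1. So the failure probability is at most $\mathbb E\varphi(\omega)+o(1)$.

Let $B$ have the first $n-n/J$ samples as its columns. With probability $1-o(1)$ we have $\|B^\top x\|^2\le2(1+\beta)n^2$. The projection of $B$ to $x^\perp$ is a standard Gaussian matrix, so the least singular value of $B$ is at least $\sqrt n/(3J)$ with probability $1-o(1)$. On these events, the squared distance from $x$ to $U$ is at most $18J^2(1+\beta)n$.

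Let $\Gamma$ be the $J\times J$ Gram matrix of the blocks of $O_0x/\sqrt n$. It is independent of $R$, and $\omega$ is the diagonal of $R\Gamma R^\top$. By taking $\beta$ close to $-1$, we make $\Gamma$ as close to $e_1e_1^\top$ as we wish.

For $\Gamma=e_1e_1^\top$, the map $R\mapsto\omega=(R_{j1}^2)_j$ is a submersion into the simplex at $R^*$, because every $\omega^*_j$ is positive. By continuity, this holds uniformly for $R\in\mathcal R$ and all nearby $\Gamma$. Given such a $\Gamma$, the vector $\omega$ lies in $\Omega$ and has a density bounded independently of $n$. Now (6.1) shows that the estimator succeeds with probability $1-o(1)$.

*Step 4: the test.* Normalize the output so that $\|M\|_{\rm nuc}=1$, and average $y^\top My-\operatorname{Tr}M$ over the $n/J$ unused samples $y$. Given $M$ and $x$, this average has variance $O(1/n)$. Its mean is zero without a spike. With a spike, and when the estimator succeeds, its mean is $\beta x^\top Mx/n<\beta\kappa$. Thresholding at $\beta\kappa/2$ distinguishes the two cases. $\square$

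### 6.2 Sparse graphs

For $n$ divisible by 4, the *equitable block model* draws a uniform balanced labeling $x$. It then draws a uniform graph in which every vertex has exactly $a$ neighbors with its own label and $b$ with the other label. Put $d=a+b$. The *$\eta$-noisy* version deletes each edge with probability $\eta$, and then inserts each pair with probability $\eta d/n$.

Bandeira, Banks, Kunisky, Moore and Wein [BBKMW21] conjecture that the noisy equitable model is hard to detect below its spectral threshold. We assume the following recovery form of their conjecture, stated for the noise above.

**Hypothesis 6.2.** Suppose that $0<a-b<2\sqrt{d-1}$ and $\eta,\kappa>0$. Then no polynomial-time estimator $\kappa$-succeeds with probability $1-o(1)$ in the $\eta$-noisy equitable model.

We use a standard consequence of counting configurations [Wor99]. Consider a random graph on $N$ vertices with independent edges of probability $(1+o(1))\mu/N$, possibly with $O(N)$ pairs forbidden. A bounded degree sequence $(k_v)$ with average $\mu+o(1)$ has probability at most $e^{o(N)}\prod_v\mathrm{Poi}_\mu(k_v)$. Equality holds, up to the factor $e^{o(N)}$, for a feasible constant sequence when no pair is forbidden. The same statements hold for bipartite graphs with two sides of size $N$.

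*Proof of Theorem 1.4(b).* Choose $a+b=d$ with $a-b$ as large as the hypothesis permits, so that $(a-b)/\sqrt d\to2$. Put $\eta=1/\lambda$.

Fix a balanced $x$. Let $P_0$ be the law with independent edges, of probability $2a/n$ within communities and $2b/n$ across them. The equitable model is $P_0$ conditioned on the event $\mathcal D$ that all $2n$ degree constraints hold.

Let $G_1$ be the graph after the deletions. Its density in the equitable model, relative to its law under $P_0$, is $P_0(\mathcal D\mid G_1)/P_0(\mathcal D)$.

Under $P_0$ and given $G_1$, the deleted edges are independent, with probabilities asymptotic to $2\eta a/n$ and $2\eta b/n$. The event $\mathcal D$ prescribes their degrees. In the equitable model, these prescribed degrees have averages $\eta a+o(1)$ and $\eta b+o(1)$ in each community, with probability $1-o(1)$. The largest atom of $\mathrm{Poi}_\mu$ is asymptotic to $(2\pi\mu)^{-1/2}$ as $\mu\to\infty$. So with probability $1-o(1)$, the density is at most
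$$e^{o(n)}\left(\frac{\max_k\mathrm{Poi}_{\eta a}(k)\cdot\max_k\mathrm{Poi}_{\eta b}(k)}{\mathrm{Poi}_a(a)\,\mathrm{Poi}_b(b)}\right)^n=e^{n(\log\lambda+o_d(1))}.$$

Applying the insertions to both laws preserves this domination, outside mass $o(1)$. It turns $P_0$ into a block model with ratio $\lambda'=(1-\eta)(a-b)/\sqrt d$, up to $O(n^{-2})$ errors in the edge probabilities.

The likelihood ratio of that model to the model with ratio $\lambda$ depends only on the numbers of edges within and across communities. These numbers concentrate in the noisy equitable model. At their typical values, the logarithm of the likelihood ratio is
$$\frac{dn}4\sum_\pm\Big(1\pm\frac{\lambda'}{\sqrt d}\Big)\log\frac{1\pm\lambda'/\sqrt d}{1\pm\lambda/\sqrt d}+o(n)=n\Big(\frac{(\lambda-\lambda')^2}4+o_d(1)\Big).$$

Conditioning $x$ to be balanced costs a factor $O(\sqrt n)$. So, outside mass $o(1)$, the noisy equitable law is at most $e^{n(r_0+o_d(1))}\,\mathbb P$, where
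$$r_0=\tfrac14(\lambda-2+2/\lambda)^2+\log\lambda\le\lambda^2/4-\lambda+\log\lambda+2.$$
For large $d$, a polynomial-time estimator whose exponent exceeds $r_0$ by a fixed amount would succeed under this law with probability $1-o(1)$. That contradicts Hypothesis 6.2.

The final assertion follows from Theorem 1.1 and Proposition 1.3, because $(1-\sqrt{2/\pi})\lambda>\log\lambda+2$ for $\lambda\ge27$. $\square$

## A Comparing the two exponents

For a probability measure $\mu$ on $[0,1]$, put $m(s)=\mu([0,s])$, and let $\Phi$ solve
$$\Phi_s+\tfrac{\lambda^2}2\big(\Phi_{yy}+m(s)\Phi_y^2\big)=0,\qquad\Phi(1,y)=\log\cosh y.$$
The Parisi formula [Tal06a] states that
$$\mathcal P(\lambda)=\min_\mu\Big[\Phi(0,0)-\tfrac{\lambda^2}2\int_0^1s\,m(s)\,ds\Big].$$

**The strict gap.** Let $z$ be standard Gaussian. Taking $\mu=\delta_q$ gives
$$\mathcal P(\lambda)\le\mathbb E\log\cosh(\lambda\sqrt q\,z)+\lambda^2(1-q)^2/4.$$
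The choice $q=1$ yields $\mathcal P(\lambda)\le\lambda\sqrt{2/\pi}$.

Now take $q=1-1/\lambda$ and $h=\lambda\sqrt q$. Let $\sigma\in\{\pm1\}$ satisfy $\mathbb E[\sigma\mid z]=\tanh(hz)$, and put $c=\mathbb E\sigma z$. The Gibbs variational identity gives
$$\mathbb E\log\cosh(hz)=hc-I(\sigma;z),$$
where $I$ is mutual information. Given $\sigma$, the variable $z$ has variance $1-c^2$ and is not Gaussian. Hence $I(\sigma;z)>-\frac12\log(1-c^2)$.

The function $hc+\frac12\log(1-c^2)$ is maximized at $c=\sqrt q$, where it equals $\lambda-1-\frac12\log\lambda$. Adding $\lambda^2(1-q)^2/4=1/4$ gives $\mathcal P(\lambda)<\mathcal S(\lambda)$.

**Behavior at the threshold.** Let $\mu$ be the minimizer and $q=\max\operatorname{supp}\mu$. With $B$ a Brownian motion, let $X_0=0$ and
$$dX_s=\lambda^2m(s)u_s\,ds+\lambda\,dB_s,\qquad u_s=\Phi_y(s,X_s).$$
We use the following known facts [Tal06b, AC15a, AC15b]:

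- $\mathcal P(1)=1/4$ and $\mathcal P'(\lambda)=\frac\lambda2\big(1-\int s^2d\mu\big)$.
- $du_s=\lambda\Phi_{yy}(s,X_s)\,dB_s$.
- $u_q=\tanh X_q$ and $\mathbb Eu_q^2=q$.

We also have $0\le\Phi_{yy}\le1-\Phi_y^2$. Indeed, this holds at $s=1$. It is preserved by each Cole–Hopf step $\Phi\mapsto m^{-1}\log\mathbb Ee^{m\Phi(\cdot+tz)}$ with $0\le m\le1$, and it passes to general $\mu$ by approximation.

It follows that $\frac d{ds}\mathbb Eu_s^2\le\lambda^2(1-\mathbb Eu_s^2)$. Thus $q\le1-e^{-\lambda^2q}$, which gives $q\le2(\lambda^2-1)$.

Since $|u_s|\le|X_s|$, Grönwall's inequality gives $X_s=\lambda B_s+O(q^{3/2})$ in every $L^p$, for $s\le q$. By the martingale property,
$$\mathbb EX_su_s=\mathbb EX_s\tanh X_q=\lambda^2s+O(q^2).$$
Itô's formula then gives
$$\mathbb EX_q^2=\lambda^2q+2\lambda^4\int_0^qs\,m(s)\,ds+O(q^3)=\lambda^2q+\lambda^4\Big(q^2-\int s^2d\mu\Big)+O(q^3).$$
On the other hand, expanding $\tanh^2$ shows that $q=\mathbb E\tanh^2X_q=\mathbb EX_q^2-2\lambda^4q^2+O(q^3)$. Combining the two identities,
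$$\lambda^4\int s^2d\mu=(\lambda^2-1)q-\lambda^4q^2+O(q^3)\le(\lambda-1)^2+O((\lambda-1)^3).$$

So the derivative of $\lambda^2/4-\mathcal P(\lambda)$ is at most $\frac12(\lambda-1)^2+O((\lambda-1)^3)$. The derivative of $\lambda^2/4-\mathcal S(\lambda)$ is $(\lambda-1)^2/(2\lambda)$. Both functions vanish at $\lambda=1$, and the first is the larger for $\lambda>1$. Integrating proves the last assertion of Proposition 1.3. $\square$
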